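\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\title{The oracle complexity of certified minimal time control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many queries to the dynamics are needed to certify a lower bound on a minimal time by a subsolution of the Hamilton-Jacobi-Bellman (HJB) equation. The system is time-dependent and Lipschitz, with $n$ states and convex velocity sets. The target and the state constraints are arbitrary known compact sets. Only oracle calls are counted.

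We first settle the worst case, up to logarithms. With $O(\epsilon^{-(n+1)}\log^{n+5}\frac1\epsilon)$ pointwise minimizations of the Hamiltonian, one obtains a certified bound and a control that meets it, up to an error $\epsilon$ on the constraints and the target. For $n\ge2$, every algorithm needs $\Omega(\epsilon^{-(n+1)})$ calls for this task, even if it is randomized and has an exact global separation oracle.

We then treat individual problems. One adaptive algorithm certifies each bound $\tau$ below the minimal time after $O(\cN(\tau))$ evaluations of the velocity set, where $\cN(\tau)$ is the value of an explicit convex program. Suppose that the optimal trajectories avoid the boundary of the constraint set, or that the velocity sets contain a fixed ball around the origin. Then this count is optimal up to a constant factor on each problem, among algorithms that never certify a false bound, and a global separation oracle does not improve it on a family of problems comparable to the given one.
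\end{abstract}

\section{Introduction}

\subsection{Motivation and related works}
A lower bound on the time needed to steer a nonlinear system to a target can be proved by exhibiting a smooth subsolution of the HJB equation, and such bounds are arbitrarily tight \cite{vinter}. For polynomial data they can be computed by the Moment-SoS hierarchy \cite{lhpt}, whose convergence in the degree is studied in \cite{khj,stl}. Oustry and Tacchi \cite{ot} dispense with polynomial data. They access the system through a \emph{separation oracle}, which finds where a candidate function most violates the HJB inequality. For a fixed degree and a fixed regularization, their cutting-plane algorithm converges in $O(1/k)$ after $k$ calls. This is a rate towards the value of an approximate problem. It leaves open how many calls the control problem itself requires, whether other bases would help, and whether the global optimization hidden in the oracle is needed at all.

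Upper bounds are known from grid methods. The error $O(\sqrt h)$ of monotone schemes \cite{cl} leads to $\epsilon^{-2(n+1)}$ evaluations of the Hamiltonian for a Lipschitz solution. First order holds for eikonal equations under semiconcavity assumptions \cite{al}. Akian, Gaubert and Liu \cite{agl} refine only near optimal trajectories. For autonomous, locally controllable systems, and under an assumption on the error of the underlying scheme, they need about $\epsilon^{-(n+1)/2}$ arithmetic operations in typical smooth cases. Rieger and Wawryk \cite{rw} adapt space-time discretizations of reachable sets using an estimated cost.

Lower bounds exist in other models: discrete-time stochastic control \cite{ct}, reachable sets estimated from independent samples \cite{ltsm}, and the inference of program invariants from counterexamples \cite{fiss}. For static Lipschitz optimization, the cost of a certificate is known for each function, up to a logarithm \cite{bcg}. We are not aware of matching bounds for the control problem considered here, either in the worst case or problem by problem.

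\subsection{Contribution}
We consider feasible problems with Lipschitz dynamics and convex velocity sets. The value function may be discontinuous. Computations between oracle calls are not charged.
\begin{itemize}
\item We compute a subsolution, and a control that meets its bound with constraint violation $\epsilon$, in $O(\epsilon^{-(n+1)}\log^{n+5}\frac1\epsilon)$ calls (Th.~\ref{th:upper}). A call need only minimize the Hamiltonian at one point. The bound does not depend on the number of controls, and it decreases automatically when near-optimal trajectories fill a small volume.
\item For $n\ge2$, we show that $\Omega(\epsilon^{-(n+1)})$ calls are necessary in the worst case, with any basis, with randomization and with exact global separation (Th.~\ref{th:worst}). The best worst-case accuracy after $k$ calls is thus $k^{-1/(n+1)}$, up to logarithms.
\item We give an algorithm that certifies each bound $\tau$ below the minimal time after $O(\cN(\tau))$ evaluations of the velocity set, where $\cN(\tau)$ is the value of a convex program (Th.~\ref{th:adaptive}).
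\item If the state constraints are inactive along optimal trajectories, or if the velocity sets contain a fixed ball around the origin, we show that every sound algorithm needs $\Omega(\cN(\tau))$ such evaluations on that very problem. Global separation needs as many calls on a family of comparable problems (Th.~\ref{th:instance}).
\end{itemize}

Several ideas come from earlier work. Smoothing subsolutions by convolution is classical, and is used in \cite{ot}. Dong et al.\ \cite{dong} showed that a convex program with many low-dimensional blocks needs only a near-linear number of block queries; Sect.~\ref{sec:centroids} uses a symmetric variant of their inner and outer approximations. The localization in Sect.~\ref{sec:local} follows the idea of \cite{agl}. Algorithm~\ref{alg} is related to lazy shortest path search \cite{ds} and to marking strategies for finite elements \cite{dorfler}. The count in Lemma~\ref{lem:porous} is of the kind used for well-separated pair decompositions \cite{ck}.

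\subsection{Mathematical notation}
We set $p=n+1$ and write $y=(t,x)\in\R^p$. The vector $e_0\in\R^p$ is the unit vector of the time axis. We denote by $B$ the closed unit ball of $\R^n$, and by $B(y,r)$ an open ball of $\R^p$. Dyadic cubes are subcubes of $\Omega=[0,1]^p$, and $h_Q$ is the side of the cube $Q$. In a partition, each common face is assigned to one cube. Along a curve, $dt$ is time and $ds$ is arc length in $\R^p$. Unless stated otherwise, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $n$ and on the constant $L$ below.

\section{Problem statement and oracle models}

\subsection{Definition of the minimal time control problem}
Let $U$ be a compact subset of a Euclidean space. We consider the system
\[
\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U,\qquad x(0)=x_0 .
\]
The map $f\colon\R^p\times U\to\R^n$ is continuous, bounded by $L\ge1$ and $L$-Lipschitz in $y$. We write $F(y)=f(y,U)$ and $g=(1,f)$. The sets $K\subset X\subset[0,1]^n$ are nonempty and compact, $x_0\in X\setminus K$, and the horizon is $1$. The setting of \cite{ot} reduces to this one by scaling and by modifying $f$ far from $X$. We set
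\[
y_0=(0,x_0),\qquad Y=[0,1]\times X,\qquad Z_\tau=[0,\tau]\times K .
\]
For $\tau\in[0,1]$, let $\Gamma_\tau$ be the set of absolutely continuous curves $\gamma(t)=(t,x(t))$, $t\in[0,t_1]$, that go from $y_0$ to $Z_\tau$ within $Y$. Such a curve is \emph{admissible} if it is a trajectory of the system. The minimal time $\tau^*$ is the least duration $t_1$ of an admissible curve.

\begin{assumption}\label{as:convex}
The set $F(y)$ is convex for every $y$.
\end{assumption}
\begin{assumption}\label{as:feas}
The set $\Gamma_1$ contains an admissible curve.
\end{assumption}

A trajectory from $x_0$ is \emph{$\epsilon$-feasible} if it stays within distance $\epsilon$ of $X$ and ends within distance $\epsilon$ of $K$. Let $\tau_\epsilon$ be the least duration of such a trajectory. By compactness of the set of trajectories, $\tau_\epsilon\uparrow\tau^*$ as $\epsilon\downarrow0$.

\subsection{Subsolutions and oracles}
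A \emph{subsolution} is a function $V\in C^1(\R^p)$ such that
\[
1+\nabla V(y)\cdot g(y,u)\ge0\ \text{ on } Y\times U,\qquad V\le0\ \text{ on } Z_1 .
\]
Integration along an admissible curve gives $V(y_0)\le\tau^*$. We say that $V$ \emph{certifies} $\tau$ if $V(y_0)>\tau$. An \emph{$\epsilon$-solution} is a subsolution $V$ together with a control whose trajectory is $\epsilon$-feasible and has duration at most $V(y_0)$. It satisfies $\tau_\epsilon\le V(y_0)\le\tau^*$.

An algorithm knows $L$, $X$, $K$ and $x_0$. It learns about $f$ through the following oracles.
\begin{itemize}
\item The \emph{greedy oracle} takes $y,q\in\R^p$. It returns a minimizer $u$ of $q\cdot g(y,\cdot)$, and $f(y,u)$. This is the operation needed to run the feedback controller of \cite{ot}.
\item The \emph{velocity oracle} takes $y$ and returns the set $F(y)$. For a control-affine system with $m$ inputs and a known control set, it amounts to $m+1$ evaluations of $f$.
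\item The \emph{separation oracle} takes $V\in C^1(\R^p)$. It returns a global minimizer $(y,u)$ of $\nabla V\cdot g$ over $Y\times U$, and $f(y,u)$. This is the exact oracle of \cite{ot}, with no restriction on the basis. The terminal inequality needs no oracle, since it does not involve $f$.
\end{itemize}
An algorithm must work however the oracles break ties.

\subsection{From partial information to subsolutions}
Let $\mathcal G$ be a bounded set of pairs $(y,v)\in\R^p\times\R^p$ with $e_0\cdot v=1$, and let $r>0$. A \emph{move} is a segment from a point $y'$ to $y'+\lambda v$, $\lambda\ge0$, that lies in $B(y,r)$ for some $(y,v)\in\mathcal G$. Its duration is $\lambda$. A \emph{chain} is a polygonal line made of moves and of arbitrary segments, called \emph{jumps}. Its \emph{cost} is the total length of its jumps.

Given a nonempty compact set $Z$, let $w(y)$ be the infimum of the costs of the chains from $y$ to $Z$. Prepending a jump or a move to a chain shows that
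\begin{equation}\label{eq:w}
w\ge0 \text{ is $1$-Lipschitz},\qquad w=0\text{ on }Z,\qquad \nabla w\cdot v\ge0\text{ a.e. on }B(y,r)\text{ for all }(y,v)\in\mathcal G .
\end{equation}

An \emph{outer model} is a set-valued map $F^+$ on $Y$, with closed graph and convex values, such that $F(y)\subset F^+(y)\subset LB$. An intersection of outer models is an outer model. We need the following form of the duality theorem of \cite{vinter}.

\begin{lemma}\label{lem:dual}
If no curve of $\Gamma_\tau$ is a trajectory of the outer model $F^+$, then there is a subsolution $V$ with $V(y_0)=\tau$ that depends on $f$ only through $F^+$.
\end{lemma}
\begin{proof}
Take $\mathcal G=\{(y,(1,v))\colon y\in Y,\ v\in F^+(y)\}$ and $Z=Z_\tau$. Suppose that $w(y_0)=0$ for every $r$. Then for each $r$ there is a chain from $y_0$ to $Z$ of cost at most $r$. It stays within $2r$ of $Y$, and its moves have total duration at most $\tau+r$. Delete the jumps and let $r\to0$. By the Arzel\`a--Ascoli theorem and the convergence theorem for convex-valued inclusions \cite[Sect.~1.4]{ac}, a subsequence converges to a trajectory of $F^+$ in $\Gamma_\tau$. This is excluded, so $w(y_0)>0$ for some $r$.

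Let $W$ be a mollification of $w$ at a radius below $\min(r,w(y_0)/3)$. By \eqref{eq:w}, $\nabla W\cdot g\ge0$ on $Y\times U$, and $W(y_0)>\max_ZW$. For $A$ large enough, $V=\tau-t-A\,(W(y_0)-W)_+^2$ is a subsolution.
\end{proof}

\section{A primal-dual cutting-plane method}
Let $\cT_\eta\subset\R^p$ be the closed $\eta$-neighborhood of the union of the graphs of the $\eta$-feasible trajectories of duration at most $\tau^*$. We define
\[
\cE(\epsilon)=\sup_{\epsilon\le\eta\le1}\eta^{-p}\vol(\cT_\eta),\qquad\text{so that}\qquad c\le\cE(\epsilon)\le C\epsilon^{-(n+1)} .
\]

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:convex}--\ref{as:feas}, a deterministic algorithm returns an $\epsilon$-solution, for any given $\epsilon\in(0,\frac12]$, after $O(\cE(\epsilon)\log^{n+5}\frac1\epsilon)$ calls to the greedy oracle. The same holds with the separation oracle. The algorithm does not need to know $\cE(\epsilon)$.
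\end{theorem}

The algorithm does not try to learn the sets $F(y)$. It keeps one convex set of candidate certificates and one of candidate flows of trajectories. Their centroids contradict each other at some point, and one call at this point refutes one of them.

\subsection{Cutting at two centroids}\label{sec:centroids}
Fix a small $r>0$, and set $\Lambda=\log(1/r)$, $\sigma=r/(2\sqrt\Lambda)$ and $h=r/(2\Lambda)$. Let $\phi$ be the centered Gaussian density on $\R^p$ with covariance $\sigma^2I$. Given a nonempty compact set $Y'\subset Y$, the \emph{nodes} $y_1,\dots,y_N$ are the points of $h\Z^p$ at distance less than $r$ from $Y'$.

A \emph{probe} at a node $y_j$, in a direction $q$ with $|q|\le2$, returns $u\in U$ and $v\in\R^p$ such that
\begin{equation}\label{eq:probe}
e_0\cdot v=1,\qquad |v-g(y_j,u)|=O(r),\qquad q\cdot v\le\min_{u'\in U}q\cdot g(y_j,u')+O(r).
\end{equation}
One call to the greedy oracle is a probe. So is one call to the separation oracle. Indeed, choose $y'=(t',x')\in Y\cap B(y_j,r)$, and a smooth function $\chi$ with values in $[0,1]$, supported in $B(y',r)$, with $\chi(y')=1$. Submit
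\[
V(y)=q\cdot y-9L\kappa\,\chi(y)\sin\frac{t-t'}{\kappa}.
\]
As $\kappa\to0$, we have $\nabla V\cdot g=q\cdot g-9L\chi(y)\cos\frac{t-t'}\kappa+o(1)$ uniformly, and $|q\cdot g|\le4L$. For small $\kappa$, a minimizer $(y,u)$ therefore satisfies $|y-y'|<r$, and $u$ minimizes $q\cdot g(y,\cdot)$ up to an error $r$. Then $v=g(y,u)$ satisfies \eqref{eq:probe}.

Below, chains are built from the pairs $(y_j,v)$ returned by probes.

\begin{proposition}\label{prop:sieve}
Let $Z$ be nonempty and compact, and let $S\subset\R^p$ be nonempty and finite. With $O(N\Lambda\log(2|S|))$ probes, one finds an outer model $F^+$ and establishes, for each $s\in S$, one of the following:
\begin{enumerate}
\item[(a)] no trajectory of $F^+$ goes from $\overline B(s,r)$ to $Z$ within $Y'$;
\item[(b)] there is a known chain from $s$ to $Z$ of cost $O(r)$.
\end{enumerate}
The same holds for trajectories and chains that go from $Z$ to $\overline B(s,r)$ and to $s$.
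\end{proposition}
\begin{proof}
The last claim follows by reversing time. It suffices to settle a quarter of the points of $S$ with $O(N\Lambda)$ probes, and to repeat on the remaining points. Set $\delta=C_0r$. We take $C_0$ large compared with the constants in the terms $O(r)$ of this proof, which do not depend on it, and $r$ so small that $\delta\le\frac12$.

\emph{The two convex sets.} To a $1$-Lipschitz function $w$, and to a curve $\gamma(t)=(t,x(t))$ in $Y'$ with $|\dot x|\le L$, we associate vectors of $(\R^p)^N$:
\[
q^w_j=(\phi*\nabla w)(y_j),\qquad m^\gamma_j=h^p\int\phi(y_j-\gamma(t))\,\mathbf 1_{|y_j-\gamma(t)|<r}\ \dot\gamma(t)\,dt .
\]
We have $|q^w_j|\le1$. Lemma~\ref{lem:gauss} gives $\sum_j|m_j^\gamma|=O(1)$ and $\sum_je_0\cdot m_j^\gamma\le1+O(r)$. If $\gamma$ goes from $a$ to $b$, it also gives
\begin{equation}\label{eq:pair}
\sum_jq^w_j\cdot m^\gamma_j=\int\nabla(\phi*\phi*w)(\gamma)\cdot\dot\gamma\,dt+O(r)=w(b)-w(a)+O(r).
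\end{equation}
Let $\mathcal W$ be the convex set of $1$-Lipschitz functions $w\ge0$ that vanish on $Z$ and satisfy
\[
\frac1{|S|}\sum_{s\in S}\min(w(s),8\delta)\ge6\delta .
\]
Let $\mathcal M_0$ be the set of vectors $\frac1{|S|}\sum_{s\in S'}m^{\gamma_s}$, where $S'\subset S$, $|S'|\ge\frac34|S|$, and each $\gamma_s$ is a curve as above from $\overline B(s,r)$ to $Z$. With the cube $\square=[-r/N,r/N]^{pN}$, we start from
\[
\mathcal Q=\{q^w\colon w\in\mathcal W\}+\square,\qquad \mathcal M=\operatorname{conv}(\mathcal M_0)+\square .
\]
Both sets are convex and lie in a cube of side $O(1)$. For $w\in\mathcal W$ and $S'$ as above, we have $\frac1{|S|}\sum_{s\in S'}w(s)\ge4\delta$. Adding the cubes changes the pairing \eqref{eq:pair} by $O(r)$. Hence, for all $q\in\mathcal Q$ and $m\in\mathcal M$,
\begin{equation}\label{eq:conflict}
\sum_j(q_j+2\delta e_0)\cdot m_j\le-4\delta+2\delta+O(r)\le-\delta .
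\end{equation}

\emph{The iteration.} As long as both sets have volume at least $\vol(\square)$, let $q$ and $m$ be their centroids. By \eqref{eq:conflict}, some $j$ satisfies $(q_j+2\delta e_0)\cdot m_j\le-\delta/N$. We probe at $y_j$ in the direction $q_j$, and obtain $v$.
\begin{itemize}
\item If $q_j\cdot v\le-\delta$, we intersect $\mathcal Q$ with $\{q'\colon q'_j\cdot v\ge-\delta\}$.
\item Otherwise, we intersect $\mathcal M$ with $\{m'\colon(q_j+2\delta e_0)\cdot m'_j\ge-\delta/N\}$, and we record $(y_j,q_j)$.
\end{itemize}
In both cases the centroid is not interior to the half-space. By Gr\"unbaum's inequality \cite{grunbaum}, such a half-space contains at most a fraction $1-1/e$ of the volume. After $O(N\log(N/r))=O(N\Lambda)$ probes, one of the two sets has volume less than $\vol(\square)$. It then contains no translate of $\square$.

\emph{If this set is $\mathcal Q$.} Let $w$ be the function in \eqref{eq:w} for the pairs $(y_j,v)$ obtained. The mass of $\phi$ outside $B(0,r)$ is $O(r)$, so $q_j^w\cdot v\ge-O(r)$ for each pair. Thus $q^w+\square$ satisfies all the cuts, and $w\notin\mathcal W$. Therefore more than a quarter of the points of $S$ satisfy $w(s)<8\delta$, which is (b).

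\emph{If this set is $\mathcal M$.} Let $F^+(y)$ be the set of $v'\in LB$ such that $(q_j+2\delta e_0)\cdot(1,v')\ge0$ for every recorded pair with $|y-y_j|<r$. For such a pair, \eqref{eq:probe} gives $q_j\cdot g(y,u')\ge-\delta-O(r)\ge-2\delta$ for all $u'\in U$. So $F^+$ is an outer model. If $\gamma$ is one of its trajectories in $Y'$, then $(q_j+2\delta e_0)\cdot m_j^\gamma\ge0$ for every recorded pair. If (a) failed for at least three quarters of $S$, these trajectories would give some $m\in\mathcal M_0$ such that $m+\square$ satisfies all the cuts. This is impossible.
\end{proof}

\subsection{Localization and search for the deadline}\label{sec:local}
\begin{proof}[Proof of Th.~\ref{th:upper}]
\emph{From chains to controls.} Consider a chain from $y_0$ to $Z_\tau$ of cost $O(r)$. Apply the control of each move, in order, for the duration of the move. The total duration is at most $\tau+O(r)$. By \eqref{eq:probe}, the chain, parametrized by the time spent in moves, solves the integral form of $\dot y=g(y,u)$ up to an error $O(r)$. By Gronwall's lemma, the true trajectory follows it within $O(r)$. We stop this trajectory at time $(\tau-r)_+$ if it lasts longer. For some constant $C_1\ge2$, it is $C_1r$-feasible, and its graph passes within $C_1r$ of every point of the chain.

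\emph{A fixed deadline $\tau$.} We may assume that $\epsilon$ is small. Let $r_0,\dots,r_I$ be scales with $r_{i+1}=r_i/2$, where $r_0$ is comparable to a small constant and $r_I=\epsilon/(2C_1)$. Set $Y_0=Y$. At level $i$, take $r=r_i$ and $Y'=Y_i$, and let $S$ be the set of nodes. Apply Prop.~\ref{prop:sieve} twice: towards $Z_\tau$, and from $\{y_0\}$. Keep the nodes for which (b) is established both times. Let $Y_{i+1}$ be the set of points of $Y_i$ at distance at most $r_i$ from a kept node.

Let $F^+$ be the intersection of the outer models found so far. By induction, every trajectory of $F^+$ in $\Gamma_\tau$ lies in $Y_{i+1}$. Indeed it lies in $Y_i$, each of its points is within $r_i$ of a node, and (a) is false for this node in both directions. If no node is kept, Lemma~\ref{lem:dual} gives a subsolution with $V(y_0)=\tau$, and $\tau<\tau^*$. If a node is kept at level $I$, its two chains give an $\epsilon$-feasible trajectory of duration at most $(\tau-r_I)_+$.

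Suppose that $\tau\le\tau^*+r_I$. By the first step, a node kept at level $i$ is within $C_1r_i$ of the graph of a $C_1r_i$-feasible trajectory of duration at most $\tau^*$. The lattice cells centered at the nodes of level $i+1$ therefore lie in $\cT_{2C_1r_i}$. So every level has $O(\cE(\epsilon)\log^p\frac1\epsilon)$ nodes, and the run uses at most $k^*=O(\cE(\epsilon)\log^{p+3}\frac1\epsilon)$ probes.

\emph{The search.} Fix a budget $k$, and bisect on a grid of $[0,1]$ with $\lceil1/r_I\rceil$ equal steps. A deadline becomes the lower endpoint if its run returns a subsolution within $k$ probes, and the upper endpoint otherwise. The initial endpoints are $0$, with $V=0$, and $1$, whose run cannot return a subsolution. We end with a subsolution of value $\tau_-\le\tau^*$ and a deadline $\tau_+\le\tau_-+r_I$. If the run at $\tau_+$ returns a control within the budget, we have an $\epsilon$-solution. Otherwise we double $k$ and start again. This stops as soon as $k\ge k^*$, after $O(k^*\log\frac1\epsilon)$ probes in total.
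\end{proof}

\section{A lower bound for global separation}

\subsection{Hidden increments of the velocity sets}
Let $B_0\subset\R^n$ be convex and compact, with $0\in B_0$. For a function $b\ge0$, we consider the dynamics $f(y,u)+b(y)z$, with an additional control $z\in B_0$. Its velocity sets increase with $b$. We say that $V$ \emph{tolerates} $b$ if it is a subsolution for these dynamics.

Let $b_{i,a}\ge0$ be bounded Lipschitz functions, where $i$ ranges over a finite set $\mathcal I$ and $a\in\{1,\dots,J\}$. For $\omega\in\{1,\dots,J\}^{\mathcal I}$, we set $b_\omega=\max_ib_{i,\omega_i}$ and $f_\omega=f+b_\omega z$. An index $i$ is \emph{bad} for $V$ if $V$ does not tolerate $b_{i,a}$ for some $a$.

\begin{lemma}\label{lem:scan}
Suppose that every $V$ with $V(y_0)>\tau$ has at least $N$ bad indices. Consider a randomized algorithm that makes at most $k$ calls to the three oracles and, for every $\omega$, returns a subsolution for $f_\omega$ certifying $\tau$ with probability at least $\frac12$. Then $k\ge N/(8J)-\frac14$.
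\end{lemma}
\begin{proof}
Draw $\omega$ uniformly. By averaging, we may assume that the algorithm is deterministic. A \emph{scan} goes through the pairs $(i,a)$ in a given order, and stops at the first one with $\omega_i=a$. It tests this equality only when the outcome is not yet known.

One scan, in decreasing order of $b_{i,a}(y)$, finds $b_\omega(y)$. It answers a greedy or a velocity call at $y$. For a separation call, order the pairs by increasing value of
\[
\min_{Y\times U\times B_0}\nabla V\cdot(1,f+b_{i,a}z).
\]
The minimum for $f_\omega$ is the least of these values over the pairs with $\omega_i=a$. One scan thus gives a point $y$ where it is attained. A second scan gives $b_\omega(y)$, and hence a valid answer.

At most $2k$ tests are positive. Given the past, each test is positive with probability at least $1/J$. So the expected number of tests is at most $2kJ$, and with probability at least $\frac34$ there are at most $8kJ$ tests. Given all outcomes, the output $V$ is fixed, and the untested coordinates of $\omega$ are independent and uniform. A valid output tolerates $b_{i,\omega_i}$ for every $i$. Therefore
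\[
\tfrac12\le\tfrac14+(1-1/J)^{(N-8kJ)_+},
\]
which gives $N-8kJ\le J\log4\le2J$.
\end{proof}

\subsection{The worst case}
\begin{theorem}\label{th:worst}
Let $n\ge2$. There are constants $L,c>0$, depending only on $n$, with the following property. For every small $\epsilon$, there are $X,K,x_0$ and a finite family of dynamics satisfying Assumptions~\ref{as:convex}--\ref{as:feas}, such that any randomized algorithm that makes at most $k$ calls to the three oracles, and returns an $\epsilon$-solution with probability at least $\frac12$ for each member, has $k\ge c\,\epsilon^{-(n+1)}$.
\end{theorem}
\begin{proof}
We use the horizon $5$ and the box $[0,9]^n$; rescaling only changes constants. Let $M$ be the largest multiple of $4$ with $\epsilon\le1/(100M)$. Let $\beta(t)=6\,(t(1-t))_+$, which has integral $1$. Take the origin as initial state, $U=[0,1]^n$, and
\begin{gather*}
f_2=(2+u_2)\beta(t-1)+3\beta(t-3)+3\beta(t-4),\qquad f_i=u_i\beta(t)\quad(i\ne2),\\
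X=[0,9]^n\setminus\{|x_2-1|<\tfrac12,\ Mx_1\notin\Z\},\\
K=X\cap\big(\{x_2=7\}\cup\{x_2=4,\ Mx_1\in\tfrac3{32}+\Z\}\big).
\end{gather*}
The control $u=0$ reaches $K$ within $X$.

Let $\Xi$ be the set of the $M^n$ points $\xi\in M^{-1}\Z^n$ with $\xi_2\in[2,3)$ and $\xi_i\in[0,1)$ for $i\neq2$. Each of them can be reached at time $2$ within $X$. Let $\zeta\colon\R^n\to[0,1]$ be Lipschitz, equal to $1$ for $|x|_\infty\le\frac14$ and to $0$ for $|x|_\infty\ge\frac12$. To each $\xi\in\Xi$ we attach the $M$ bumps
\[
\frac1{8M}\,\beta\big(M(t-2)-j\big)\,\zeta\big(M(x-\xi)\big),\qquad 0\le j<M .
\]
Their Lipschitz constants are bounded independently of $M$. We take $B_0=[0,1]\times\{0\}^{n-1}$, so that each bump can increase $x_1$ by at most $1/(8M^2)$. We group the bumps of each $\xi$ in $M/2$ pairs. An index $i$ is such a pair, $J=2$, and $\omega_i$ selects one of its two bumps.

First, an $\epsilon$-feasible trajectory of $f_\omega$ lasts longer than $4$. It crosses $x_2=1$ during $[1,2]$, when $x_1$ is constant. So $Mx_1(2)$ is within $\frac1{100}$ of an integer. During $[2,3]$ only $x_1$ moves, and by at most $1/(8M)$. The trajectory thus meets the bumps of at most one $\xi$. Half of them are present, so $Mx_1$ increases by at most $\frac2{32}$. Since $\frac1{32}>\frac2{100}$, the trajectory remains at distance more than $\epsilon$ from $K\cap\{x_2=4\}$. Finally, $x_2\le6$ until time $4$. Hence every $\epsilon$-solution certifies $\tau=4$.

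Second, let $V(y_0)>4$, and suppose that $V$ tolerates $3M/4$ of the bumps attached to some $\xi$. Go to $\xi$, and use these bumps one after the other with $z_1=1$. The state stays where $\zeta=1$, and $Mx_1$ increases by exactly $\frac3{32}$. This curve lies in $X$ and reaches $K$ before time $4$. Since $V+t$ is nondecreasing along it, $V(y_0)\le4$, a contradiction. So each $\xi$ has at least $M/8$ bad indices. Lemma~\ref{lem:scan} applies with $N=M^{n+1}/8$.
\end{proof}

\begin{remark}
The proof uses only two properties of the output: $V\le0$ on the target, and $V+t$ is nondecreasing along the arcs of trajectories that stay in $X$. Non-differentiable certificates, which are suggested in \cite{ot}, therefore obey the same bound.
\end{remark}

\section{The complexity of an individual problem}

\subsection{An optimal mesh and an algorithm that competes with it}
The \emph{defect} of a curve $\gamma\in\Gamma_\tau$ is
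\[
D(\gamma)=\int_0^{t_1}\dist\big(\dot x(t),F(t,x(t))\big)\,dt .
\]
A \emph{mesh function} is a $1$-Lipschitz function $\rho\colon\Omega\to(0,1]$. For $0\le\tau<\tau^*$, we consider the convex program over mesh functions
\begin{equation}\label{eq:N}
\begin{array}{rl}
\cN(\tau)=\displaystyle\inf_\rho&\displaystyle\int_\Omega\rho(y)^{-(n+1)}\,dy\\[3mm]
\text{s.t.}&\displaystyle\int_\gamma\rho\,dt\le D(\gamma)\qquad\forall\gamma\in\Gamma_\tau .
\end{array}
\end{equation}
The objective measures the number of cells in a mesh of local size $\rho$. The constraint says that a velocity error of size $\rho$ cannot make up for the defect of any curve.

By Gronwall's lemma, a curve of defect $D$ is within $e^LD$ of a trajectory from $x_0$: use a control that realizes the distance in the definition of $D$. So curves whose defects tend to $0$ have a subsequence that converges to an admissible curve. It follows that $D_\tau=\inf_{\Gamma_\tau}D$ is positive for $\tau<\tau^*$, and that $1\le\cN(\tau)<\infty$.

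Algorithm~\ref{alg} maintains a partition $\mathcal P$ of $\Omega$ into dyadic cubes. We write $h(y)$ for the side of the cube that contains $y$. When a cube is created, its credit is $0$, and the velocity oracle is called at its center. If $S$ is the set of centers queried so far, the outer model is
\[
F^+(y)=LB\cap\bigcap_{s\in S}\big(F(s)+L|y-s|B\big).
\]

\begin{algorithm}[ht]
\caption{Refinement along the fastest outer trajectory}\label{alg}
\begin{algorithmic}[1]
\State $\mathcal P\gets\{\Omega\}$
\While{true}
\State Find a trajectory $\gamma\in\Gamma_1$ of $F^+$ with least duration $\ell$. Report the bound $\ell\le\tau^*$.
\State Share one unit of credit among the cubes $Q\in\mathcal P$, in proportion to $\int_{\gamma\cap Q}h\,dt$.
\State Replace each cube whose credit is at least $1$ by its $2^p$ children.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:adaptive}
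Under Assumptions~\ref{as:convex}--\ref{as:feas}, for every $\tau\in[0,\tau^*)$, Algorithm~\ref{alg} reports a bound $\ell>\tau$ after $O(\cN(\tau))$ calls to the velocity oracle. A subsolution certifying $\tau$ is then available without further calls.
\end{theorem}
\begin{proof}
Let $\rho$ be feasible in \eqref{eq:N}. Call a dyadic cube $Q$ \emph{useful} if $\min_Q\rho\le2L\sqrt p\,h_Q$. By Lemma~\ref{lem:count}, the number of useful cubes is $N=O(\int\rho^{-p})$.

Consider an iteration with $\ell\le\tau$. Since $F^+(y)\subset F(y)+L\sqrt p\,h(y)B$,
\[
\int_\gamma\rho\,dt\le D(\gamma)\le L\sqrt p\int_\gamma h\,dt .
\]
On a cube that is not useful, $h<\rho/(2L\sqrt p)$. So the useful cubes receive at least half of the credit. No cube ever holds two units of credit, so there are at most $4N$ such iterations. Each split consumes at least one unit. These iterations therefore make at most $1+2^{p+2}N$ calls. Once $\ell>\tau$, we apply Lemma~\ref{lem:dual} with a deadline in $(\tau,\ell)$.
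\end{proof}

\subsection{Matching lower bounds}
The converse requires that extra velocity can be used to cancel a defect.

\begin{assumption}\label{as:use}
There is $c_0>0$ with the following property. Let $\tau<\tau^*$, and let $b\colon\R^p\to[0,1]$ be $1$-Lipschitz. If $D(\gamma)\le c_0\int_\gamma b\,dt$ for some $\gamma\in\Gamma_\tau$, then $\Gamma_\tau$ contains a trajectory of $F+bB$.
\end{assumption}

\begin{proposition}\label{prop:use}
Under Assumptions~\ref{as:convex}--\ref{as:feas}, each of the following implies Assumption~\ref{as:use}:
\begin{enumerate}
\item[(i)] every optimal trajectory lies in the interior of $X$;
\item[(ii)] there is $\eta>0$ such that $\eta B\subset F(y)$ for all $y\in Y$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\gamma(t)=(t,x(t))$, $t\in[0,t_1]$, satisfy $D=D(\gamma)\le c_0\int_\gamma b\,dt\le c_0$. Note that $D>0$.

(i) By the compactness argument above, there is $\eta>0$ such that every curve of $\Gamma_{\tau^*}$ with defect at most $\eta$ stays at distance at least $\eta$ from $\R^n\setminus X$. Let $u$ be a control that realizes the defect of $\gamma$. Let $z$ solve $\dot z=f(t,z,u)$ backwards from $z(t_1)=x(t_1)$, so that $|z-x|\le e^LD$. Starting from $\xi(0)=x_0$, follow
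\[
\dot\xi=f(t,\xi,u)-b(t,\xi)\frac{\xi-z}{|\xi-z|}
\]
until $\xi$ meets $z$, and then follow $z$. Before they meet, $a=|\xi-z|$ satisfies
\[
\dot a\le La-b(t,\xi)\le(L+1)a+e^LD-b(\gamma(t)).
\]
If they did not meet by time $t_1$, we would get $0<2e^LD-e^{-L-1}\int_\gamma b\,dt$. This is false for small $c_0$. Moreover $a\le e^{2L}D$, so $\xi$ stays in $X$ for small $c_0$.

(ii) We follow the same path at a different speed. Let $d(t)=\dist(\dot x(t),F(\gamma(t)))$. Define the new clock $T(t)=t+\theta(t)$ by $\theta(0)=0$ and
\[
1+\dot\theta=\frac{1+(d+L|\theta|)/\eta}{1+b(t+\theta,x(t))/L}.
\]
Then $\dot T\ge\frac12$ and $\dot\theta\le d/\eta+A|\theta|-b(\gamma(t))/(2L)$, with $A=L/\eta+1$. Multiply by the factor $\exp(-A\int_0^t\operatorname{sign}\theta)$, which lies in $[e^{-A},e^A]$, and integrate. This gives $\theta(t_1)\le0$ if $c_0\le\eta e^{-2A}/(2L)$. So $T$ takes its values in $[0,\tau]$. By convexity,
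\[
\dot x\in F(T,x)+(d+L|\theta|)B\subset\big(1+(d+L|\theta|)/\eta\big)F(T,x).
\]
The velocity $\dot x/\dot T$ of the reparametrized curve thus belongs to $(1+b/L)F\subset F+bB$ at the point $(T,x)$.
\end{proof}

In the rest of this section and in Lemma~\ref{lem:porous}, constants may also depend on $c_0$ and on $d_0=\dist(x_0,K)$. They do not depend on $\tau$. An algorithm is \emph{sound} if it never reports a false lower bound on a problem that has the given $X,K,x_0$ and satisfies Assumptions~\ref{as:convex}--\ref{as:feas} with the constant $L+1$. Algorithm~\ref{alg}, run with the constant $L+1$, is sound.

\begin{theorem}\label{th:instance}
Under Assumptions~\ref{as:convex}--\ref{as:use}, there are $c,C>0$ such that the following holds for every $\tau\in[0,\tau^*)$.
\begin{enumerate}
\item[(a)] Every sound algorithm that uses the velocity oracle makes at least $c\,\cN(\tau)-1$ calls on this problem before it reports a bound larger than $\tau$.
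\item[(b)] There is a finite family of systems $F_\omega=F+b_\omega B$, bounded by $C$ and $C$-Lipschitz, whose defects satisfy $D/2\le D_\omega\le D$ on $\Gamma_\tau$, with the following property. If a randomized algorithm makes at most $k$ calls to the three oracles, and returns a subsolution certifying $\tau$ with probability at least $\frac12$ for each member, then $k\ge c\,\cN(\tau)-1$.
\end{enumerate}
\end{theorem}

Each system in (b) has a minimal time larger than $\tau$, and its value \eqref{eq:N} lies between $\cN(\tau)$ and $2^p\cN(\tau)$. Algorithm~\ref{alg}, run with the constant $C$, therefore handles the whole family with $O(\cN(\tau))$ calls.

\begin{proof}
Since $|\dot\gamma|\le2L+\dist(\dot x,F)$, every function $b$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:arc}
\int_\gamma b\,ds\le2L\int_\gamma b\,dt+D(\gamma).
\end{equation}
For a nonempty finite set $S\subset\R^p$, let $b_S=\min(1,\dist(\cdot,S))$. We claim that
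\begin{equation}\label{eq:key}
\text{if $\Gamma_\tau$ contains no trajectory of $F+b_SB$, then }\cN(\tau)\le C|S|.
\end{equation}
Indeed, Assumption~\ref{as:use} gives $\int_\gamma b_S\,dt\le D(\gamma)/c_0$ on $\Gamma_\tau$. By \eqref{eq:arc}, the mesh function $\rho$ of Lemma~\ref{lem:porous} satisfies $\int_\gamma\rho\,dt\le CD(\gamma)$. A constant multiple of it is feasible in \eqref{eq:N}, which proves \eqref{eq:key}.

(a) Let $S$ consist of $y_0$ and the queried points. The run is the same for the system $F+b_SB$, which has the constant $L+1$. By soundness, its minimal time exceeds $\tau$, and \eqref{eq:key} applies.

(b) \emph{The family.} Let $\rho$ be feasible in \eqref{eq:N}, with $\int\rho^{-p}\le2\cN(\tau)$. Extend it to $\R^p$ by projection onto $\Omega$. Let $\mathcal D$ be the set of dyadic cubes with $\min_Q\rho\le h_Q$. It is a tree rooted at $\Omega$, and $|\mathcal D|=O(\cN(\tau))$ by Lemma~\ref{lem:count}. The children of its cubes that are not in $\mathcal D$ form a partition $\mathcal P$ of $\Omega$, and
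\begin{equation}\label{eq:whitney}
h_Q<\rho\le4\sqrt p\,h_Q\quad\text{on each }Q\in\mathcal P .
\end{equation}
In particular $|\mathcal P|\ge\int\rho^{-p}\ge\cN(\tau)$.

Let $l$ and $E\ge4$ be integers; $l$ is chosen first, and $E$ depends on it. Set $H=2^l\sqrt p$. Divide each $Q\in\mathcal P$ into $J=E^p$ equal cubes $Q_a$. We use Lemma~\ref{lem:scan} with $B_0=B$, $\mathcal I=\mathcal P$ and
\[
b_{Q,a}(y)=\max\big\{\rho(y)/4,\ H\big(h_Q-E\dist(y,Q_a)\big)\big\}.
\]
We call the positive part of the second term a \emph{peak}.

\emph{The defects.} Fix $\omega$ and $\gamma\in\Gamma_\tau$. Each cube $Q$ has one peak. It has height $Hh_Q$ and lasts $3h_Q/E$, so it adds at most $3Hh_Q^2/E$ to $\int_\gamma b_\omega\,dt$. Let $Q^+$ be the $h_Q/2$-neighborhood of $Q$. By \eqref{eq:whitney}, $h_Q/2\le\rho\le5\sqrt p\,h_Q$ on $Q^+$, so the sets $Q^+$ have bounded overlap. If $\gamma$ meets the peak of $Q$, it has length at least $\min(h_Q/4,d_0)$ in $Q^+$. Summing over such cubes and using \eqref{eq:arc}, we obtain
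\[
\sum h_Q^2\le C\int_\gamma\rho\,ds\le C(2L+1)D(\gamma),
\]
where $C$ does not depend on $l$ or $E$. For $E$ large enough, $\int_\gamma b_\omega\,dt\le D(\gamma)/2$. Hence $D/2\le D_\omega\le D$.

\emph{The bad cubes.} Let $V(y_0)>\tau$, and let $N_V$ be the number of bad cubes. If all cubes are bad, then $N_V\ge\cN(\tau)$. Otherwise $V$ tolerates $\rho/4$. Some residue class of depths modulo $l$ contains at most $|\mathcal D|/l$ cubes of $\mathcal D$. Let $S$ consist of their centers, the center of $\Omega$, and an $h_Q/4$-net with $O(1)$ points in each bad cube $Q$.

On a bad cube, $b_S\le\rho/4$. Any other cube $Q\in\mathcal P$ has an ancestor at most $l$ levels above it whose center is in $S$. So $b_S\le Hh_Q\le\max_ab_{Q,a}$ on $Q$. The HJB inequality is pointwise, so $V$ tolerates $b_S$. By \eqref{eq:key},
\[
\cN(\tau)\le C_2\big(1+\cN(\tau)/l+N_V\big),
\]
where $C_2\ge1$ does not depend on $l$ or $E$. We choose $l\ge2C_2$. Then $N_V\ge\cN(\tau)/(2C_2)-1$ in all cases, and Lemma~\ref{lem:scan} concludes.
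\end{proof}

\section{Illustrative examples}
The quantity $\cN$ can be estimated from the spread of the near-optimal trajectories. In this section, constants may depend on the problem.

\begin{proposition}\label{prop:est}
Let Assumptions~\ref{as:convex}--\ref{as:feas} hold, and let $\tau<\tau^*$.
\begin{enumerate}
\item[(i)] If $\vol(\cT_\eta)=O(\eta^\alpha)$ as $\eta\to0$, with $\alpha<p$, then $\cE(\epsilon)=O(\epsilon^{\alpha-p})$ and $\cN(\tau)=O(1+D_\tau^{\alpha-p})$.
\item[(ii)] Suppose that a random curve of $\Gamma_\tau$ has defect at most $\delta$, and that $x(t)$ has a density bounded by $1/v$ for every $t$ in an interval $I$. Then $\cN(\tau)\ge v\,|I|^{p+1}\delta^{-p}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The bound on $\cE$ is immediate. The function $\rho(y)=\min\{1,\inf_{\gamma\in\Gamma_\tau}(D(\gamma)+\dist(y,\gamma))\}$ is feasible in \eqref{eq:N}. It is at least $\min(1,D_\tau)$, and $\{\rho<\eta\}\subset\cT_{C\eta}$ for $\eta\le1$. We sum over dyadic values of $\eta$.

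(ii) For a feasible $\rho$, Jensen's inequality gives $\int_\Omega\rho^{-p}\ge v\,\mathbb E\int_I\rho(\gamma(t))^{-p}dt\ge v|I|\,(\delta/|I|)^{-p}$.
\end{proof}

In both examples below, $X=[0,1]^n$ and $K=\{\bar x\}$, the points $x_0$ and $\bar x$ are interior, and $\tau^*\le1$. Assumption~\ref{as:use} holds by Prop.~\ref{prop:use}. We take $\tau=\tau^*-\epsilon$, so that $D_\tau\ge\epsilon$. For the lower bounds, we use curves made of two segments of duration $\tau/2$, joined at a uniform random point of a small box around $(x_0+\bar x)/2$.

\subsection{Navigation in still water}
Let $F=B$. An $\eta$-feasible trajectory of duration at most $\tau^*$ satisfies $|x(t)-x_0|\le t$ and $|x(t)-\bar x|\le\tau^*-t+\eta$. Each time section of $\cT_\eta$ thus lies in a box with one side $O(\eta)$ and $n-1$ sides $O(\sqrt\eta)$. Conversely, a box with side $\epsilon$ along $\bar x-x_0$ and other sides $\sqrt\epsilon$ gives curves of defect $O(\epsilon)$. By Prop.~\ref{prop:est},
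\[
\cN(\tau^*-\epsilon)\asymp\epsilon^{-(n+1)/2},\qquad\cE(\epsilon)=O(\epsilon^{-(n+1)/2}).
\]
This is the exponent found in \cite{agl}. By Th.~\ref{th:instance}, no sound algorithm for time-dependent Lipschitz systems improves on it with the velocity oracle, even on this problem.

\subsection{Saturated inputs}
Let $F=[-1,1]^n$ and $\bar x=x_0+\tau^*\mathbf 1$. An $\eta$-feasible trajectory of duration at most $\tau^*$ satisfies $|x(t)-x_0-t\mathbf 1|_\infty\le\eta$, so $\vol(\cT_\eta)=O(\eta^n)$. A cube of side $\epsilon$ gives curves of defect $O(\epsilon)$. Hence $\cN(\tau^*-\epsilon)\asymp\epsilon^{-1}$ and $\cE(\epsilon)=O(\epsilon^{-1})$. Here Algorithm~\ref{alg} converges to the minimal time itself in $O(1/k)$, in every dimension.

\section{Discussion}
In the worst case over Lipschitz systems with $n\ge2$ states, global separation saves at most logarithmic factors over pointwise minimization of the Hamiltonian. On a given problem satisfying Assumption~\ref{as:use}, the number of velocity evaluations needed for a certificate is the value of the program \eqref{eq:N}, up to a constant factor.

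These are statements about oracle calls. Both algorithms solve large auxiliary problems between calls, and we make no claim on their running time. Three other questions remain open. The bound $O(\cN(\tau))$ uses the velocity oracle, and we do not know whether the greedy oracle always achieves it up to logarithms. The lower bounds concern certified answers, so a randomized estimate of $\tau^*$ without a certificate might be cheaper. Finally, algorithms that know the dynamics to be smoother than Lipschitz may achieve smaller exponents.

\appendix
\section{Technical lemmata}

\begin{lemma}\label{lem:gauss}
With the notation of Sect.~\ref{sec:centroids}, the mass of $\phi$ outside $B(0,r)$ is $O(r)$. Moreover, uniformly in $a,b\in\R^p$, with sums over $y\in h\Z^p$,
\begin{gather*}
h^p\sum_y\phi(y-a)=1+O(r),\qquad h^p\sum_{|y-a|\ge r}\phi(y-a)=O(r),\\
h^p\sum_y\phi(y-a)\phi(y-b)=(1+O(r))\,(\phi*\phi)(a-b).
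\end{gather*}
\end{lemma}
\begin{proof}
Let $\phi_s$ be the centered Gaussian density with covariance $s^2I$. For $s\ge\sigma/\sqrt2$, Poisson summation gives
\[
h^p\sum_y\phi_s(y-a)=1+O\big(e^{-2\pi^2s^2/h^2}\big)=1+O(r).
\]
The two tail bounds follow from $\phi(z)\le2^{p/2}r\,\phi_{\sqrt2\sigma}(z)$ for $|z|\ge r$. The last formula follows from the identity $\phi(y-a)\phi(y-b)=(\phi*\phi)(a-b)\,\phi_{\sigma/\sqrt2}(y-\frac{a+b}2)$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\rho$ be a mesh function and $A>0$. At most $2(A+\sqrt p)^p\int_\Omega\rho^{-p}$ dyadic cubes satisfy $\min_Q\rho\le Ah_Q$.
\end{lemma}
\begin{proof}
On such a cube, $h_Q\ge\rho/(A+\sqrt p)$. Their number is $\int_\Omega\sum_{Q\ni y}h_Q^{-p}\,dy$, and the sum is bounded by a geometric series.
\end{proof}

\begin{lemma}\label{lem:porous}
Let $S\subset\R^p$ be nonempty and finite, and let $b_S=\min(1,\dist(\cdot,S))$. There is a mesh function $\rho$ such that
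\[
\int_\Omega\rho^{-p}\le C|S|\qquad\text{and}\qquad\int_\gamma\rho\,dt\le C\int_\gamma b_S\,ds\quad\forall\gamma\in\Gamma_1 .
\]
\end{lemma}
\begin{proof}
Let $a=\min(1,d_0)/10$. Call a dyadic cube $Q$ \emph{crowded} if two points of $S$ are within $h_Q$ of $Q$ and at least $ah_Q$ apart.

\emph{There are $O(|S|)$ crowded cubes.} Fix an integer $l$ with $2^{-l}\le a/4$ and $2^l>3+\sqrt p$. Choose nested sets $S_j\subset S_{j+1}$, $j\ge-l$, where $S_j$ is a maximal $2^{-j}$-separated subset of $S$. Let $Q$ be crowded, with side $2^{-j}$. Its two points are within $2^{-j-l}$ of two distinct points of $S_{j+l}$, which are less than $2^{l-j}$ apart. One of these is not in $S_{j-l}$, and we charge $Q$ to it. A point is charged for at most $2l$ values of $j$, and by $O(1)$ cubes for each value.

\emph{The mesh.} Starting from $\Omega$, split crowded cubes until none is left. This gives a tree with $O(|S|)$ cubes. Let $h(y)$ be the side of the leaf containing $y$, and set
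\[
\rho(y)=\min_{Q\text{ leaf}}\big(h_Q+\dist(y,Q)\big)\le h(y).
\]
If $\rho(y)\le2^{-j}$ with $j\ge0$, then $y$ is within $2^{-j}$ of a cube of the tree with side $2^{-j}$. Hence $\int_\Omega\rho^{-p}\le\sum_{j\ge0}2^{(j+1)p}\vol\{\rho\le2^{-j}\}=O(|S|)$.

\emph{The curves.} Fix $\gamma$ and a time $t$. Let $Q$ be the leaf containing $\gamma(t)$, and let $h=h_Q$. The curve has diameter at least $10a$. So it contains an arc from $\gamma(t)$ to a point at distance $5ah$, that stays within this distance of $\gamma(t)$. This arc lies in the time window $[t-5ah,t+5ah]$.

The points of $S$ that are farther than $h$ from $Q$ are at distance at least $h/2$ from the arc. The other points form a set of diameter less than $ah$, whose $ah$-neighborhood has diameter at most $3ah$. Therefore $b_S\ge ah$ on a part of the arc of length at least $2ah$.

For $\lambda>0$, consider the measure $\nu_\lambda=\mathbf 1_{b_S(\gamma)\ge a\lambda}\,|\dot\gamma|\,dt$ on the time axis. We have shown that its centered maximal function is at least $\frac15$ wherever $h(\gamma(t))\ge\lambda$. By the Hardy--Littlewood maximal inequality,
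\[
|\{t\colon h(\gamma(t))\ge\lambda\}|\le C\nu_\lambda(\R).
\]
Integrating in $\lambda$ gives $\int_\gamma h\,dt\le(C/a)\int_\gamma b_S\,ds$.
\end{proof}

\end{document}
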